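# Uniformly Convex and Uniformly Smooth Opial Renormings of Separable Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every separable superreflexive real Banach space has an equivalent norm which is uniformly convex, is uniformly smooth, and satisfies Opial's condition. No basis or approximation property is assumed. The infimum of the distortions of such norms is determined exactly. If the space is also 2-uniformly smooth, the new modulus of smoothness can be taken to be $O(t^2\log^4(1/t))$ as $t\to0$. For separable superreflexive spaces, this joins the renorming theorems of Enflo (1972) and van Dulst (1982) in a single norm.

**MSC:** 46B03; 46B20; 47H09
**Keywords:** Opial's condition; renorming; uniformly convex space; 2-uniformly smooth space; duality mapping; martingale

## 1. Introduction

Let $E$ be a real Banach space. Its norm satisfies Opial's condition [1] if

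$$\liminf_{n\to\infty}\|v_n\|<\liminf_{n\to\infty}\|x+v_n\|\quad\text{whenever } v_n\rightharpoonup0 \text{ and } x\ne0. \tag{1.1}$$

This condition is a standard tool for identifying weak limits of iterative schemes. It is closely related to weak sequential continuity of the duality mapping $J$ at the origin [2]. In uniformly convex and uniformly smooth spaces, it holds exactly when weak convergence and $\Delta$-convergence agree [3].

In [4], Abkar and Shahrosvand studied a hybrid steepest descent method in uniformly convex and 2-uniformly smooth spaces. Their Remark 2.7 asserts that uniform convexity and uniform smoothness imply (1.1), and the proof of their Theorem 3.1 passes from $v_n\rightharpoonup0$ to $Jv_n\rightharpoonup0$. Neither implication holds in general: $L_r[0,1]$ with $2<r<\infty$ is a counterexample [1, 2]. One may still hope that both hold after a change of norm.

Van Dulst [5] proved that every separable Banach space has an equivalent Opial norm. His construction takes a supremum over tail projections in a larger space, and it need not preserve uniform convexity or smoothness. A uniform version of (1.1) was studied by Prus [6].

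On the other hand, Enflo [7] and Pisier [8] constructed uniformly convex and uniformly smooth norms on superreflexive spaces, and simultaneous power types are treated in [9]. These results do not give (1.1). The closest combined result known to us is due to Guirao and Hájek [10]: a Schauder basis of a superreflexive space can be made monotone by a uniformly smooth renorming, and also by a uniformly convex one. That theorem requires a basis, and it concerns the partial sums rather than the tails.

This leads to the following question.

**Question:** Does every separable uniformly convex and uniformly smooth space have an equivalent Opial norm which keeps both properties? If so, how close to the given norm can it be?

We answer the first part affirmatively. For the second, we show that the infimum of the possible distortions is the constant $\kappa(E)\in[1,2]$ of Definition 2.2. The infimum is the same if only (1.1) is required. We also retain a given power type of smoothness up to a logarithmic factor. We do not decide whether that factor can always be removed.

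The proof has two parts. First, we correct a norm which almost satisfies the non-strict form of (1.1) to one which satisfies it exactly. Next, we construct norms whose error in (1.1) decays exponentially while their convexity constants decay only polynomially. For this we modify Pisier's infimum over martingales [8] by allowing finitely many jumps.

## 2. Preliminaries

All spaces to be renormed are real, infinite-dimensional and reflexive, and a *norm on $E$* means an equivalent norm. We write $N^*$ for the dual of a norm $N$, and $B_E$ for the closed unit ball. The letters $c,C$ denote positive constants which may change from line to line. The moduli of convexity and smoothness of $N$ are

$$\delta_N(\epsilon)=\inf\{1-\tfrac12N(x+y): N(x)=N(y)=1,\ N(x-y)\ge\epsilon\},$$

$$\rho_N(t)=\sup\{\tfrac12(N(x+h)+N(x-h))-1: N(x)=1,\ N(h)\le t\}.$$

The norm is $q$-uniformly convex ($2\le q<\infty$) if $\delta_N(\epsilon)\ge c\epsilon^q$. It is $p$-uniformly smooth ($1<p\le2$) if $\rho_N(t)\le Ct^p$. A space is superreflexive if and only if it has a uniformly convex norm [7].

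**Lemma 2.1** ([8], [11, Section 1.e])**.**

*(i) A superreflexive space has a $q$-uniformly convex norm and a $p$-uniformly smooth norm, for some $q$ and $p$.*

*(ii) A norm $\|\cdot\|$ is $q$-uniformly convex if and only if there is $c_0>0$ such that*

$$\tfrac12(\|x+h\|^q+\|x-h\|^q)\ge\|x\|^q+c_0\|h\|^q,\quad\forall x,h\in E. \tag{2.1}$$

*(iii) We have $\rho_{N^*}(t)=\sup_{0\le\epsilon\le2}(t\epsilon/2-\delta_N(\epsilon))$. Uniform convexity and uniform smoothness are dual properties. So are $q$-uniform convexity and $p$-uniform smoothness when $1/p+1/q=1$.*

**Definition 2.2.** For a norm $N$ on $E$, let $\kappa(N)$ be the least constant such that

$$N(v_n)\le\kappa(N)\,N(x+v_n)+o(1)$$

for every $x\in E$ and every weakly null sequence $\{v_n\}$. For the given norm of $E$ we write $\kappa(E)$.

Taking $x=0$ gives $\kappa(N)\ge1$, and weak lower semicontinuity gives $\kappa(N)\le2$. The equality $\kappa(N)=1$ is the familiar non-strict Opial condition. The next two lemmas collect elementary facts.

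**Lemma 2.3.**

*(i) If $N\le M\le DN$, then $\kappa(N)\le D\kappa(M)$ and $\kappa(M)\le D\kappa(N)$.*

*(ii) Let $\kappa(N_k)=1$ and $N_k\le C\|\cdot\|$ for all $k$. If $a_k>0$, $\sum a_k<\infty$ and $1\le r<\infty$, then $\kappa((\sum a_kN_k^r)^{1/r})=1$.*

*(iii) $\kappa(N^*)=\kappa(N)$.*

*(iv) Opial's condition implies $\kappa(N)=1$. The converse holds if $N$ is uniformly convex.*

*Proof.* Part (i) follows from the definition. Part (ii) follows from uniform convergence of the series on bounded sets.

For (iii), let $f\in E^*$ and $f_n\rightharpoonup0$. Choose $x_n$ with $N(x_n)=1$ and $f_n(x_n)=N^*(f_n)$. Every subsequence has a further subsequence along which $x_n\rightharpoonup x$ for some $x$. Along it,

$$N^*(f_n)=(f+f_n)(x_n-x)+o(1)\le\kappa(N)N^*(f+f_n)+o(1).$$

Thus $\kappa(N^*)\le\kappa(N)$, and reflexivity gives equality.

The first assertion of (iv) follows by passing to subsequences. For the second, suppose that $\kappa(N)=1$ and that (1.1) fails for some $x\ne0$ and $v_n\rightharpoonup0$. Along a subsequence, $N(v_n)$ and $N(x+v_n)$ then have the same limit $a\ge N(x)>0$. Uniform convexity gives $\limsup N(x/2+v_n)<a$, which contradicts $\kappa(N)=1$. ∎

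**Lemma 2.4.** *For norms $M,N$ on $E$, there is $c>0$ such that $\delta_{M+tN}(\epsilon)\ge ct\,\delta_N(c\epsilon)$ for all $0<t\le1$ and $0<\epsilon\le2$.*

*Proof.* Write $\hat x=x/N(x)$. If $0<N(x)\le N(y)$, then $x+y=N(x)(\hat x+\hat y)+(N(y)-N(x))\hat y$. Hence, for all nonzero $x,y$,

$$N(x)+N(y)-N(x+y)\ge2\min\{N(x),N(y)\}\,\delta_N(N(\hat x-\hat y)). \tag{2.2}$$

The norms $L=M+tN$ are equivalent to $N$ uniformly in $t$. If $L(x)=L(y)=1$ and $L(x-y)\ge\epsilon$, then

$$\epsilon\le2L(\hat x-\hat y)/L(\hat x)\le CN(\hat x-\hat y).$$

Now apply (2.2) to $N$ and the triangle inequality to $M$. ∎

The first estimate in the next lemma is essentially due to Odell and Schlumprecht [12, Theorem 2.1]. We give a direct proof which also yields the second.

**Lemma 2.5.** *Let $E$ be separable and $q$-uniformly convex, and embed it isometrically in $Z=C[0,1]$. There are finite rank projections $P_0=0,P_1,P_2,\dots$ on $Z$, with $P_iP_j=P_{\min\{i,j\}}$ and $P_jz\to z$ for all $z$, which have the following property. Put $Q_j=I-P_j$ and*

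$$[z]=\sup_{0\le j_0<\dots<j_k}\Big(\sum_{i=1}^k\|P_{j_i}z-P_{j_{i-1}}z\|^q\Big)^{1/q}.$$

*Then, for all $x\in E$,*

$$[x]\le C\|x\|,\qquad\sum_{j\ge0}\big(\|Q_jx\|-\kappa(E)\|x\|\big)_+^q\le C\|x\|^q. \tag{2.3}$$

*Proof.* Write $\kappa=\kappa(E)$. If $u$ has least norm in a convex subset of $E$ containing $v$, then (2.1), applied at their midpoint, gives

$$\|v-u\|^q\le C_0(\|v\|^q-\|u\|^q). \tag{2.4}$$

Let $S_n$ be the partial sum projections of the monotone Faber–Schauder basis of $Z$, with $S_0=0$. Let $\pi_n(x)$ be the element of least norm in $\{u\in E:S_nu=S_nx\}$. It depends only on the class of $x$ in the finite-dimensional space $E/(E\cap\ker S_n)$, and by (2.4) it depends continuously on that class. Hence $\pi_n(B_E)$ is a compact subset of $B_E$.

Choose $0=n_0<n_1<\cdots$ inductively so that, with $P_j=S_{n_j}$ and $K_j=\pi_{n_j}(B_E)$,

(a) $\|u-P_{j+1}u\|\le2^{-j}$ for all $u\in K_j$;

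(b) $\|v\|\le\kappa\|u+v\|+2^{-j}$ for all $u\in K_j$ and $v\in2B_E$ with $P_{j+1}v=0$.

Condition (a) holds for all large $n_{j+1}$ by compactness. If (b) failed for arbitrarily large $n_{j+1}$, the offending vectors $v$ would form a weakly null sequence, because every weak cluster point is annihilated by all $S_n$. A subsequence of the offending vectors $u$ would converge in norm. This contradicts the definition of $\kappa$.

Fix $\|x\|=1$. Put $u_j=\pi_{n_j}(x)$ and, for $j\ge1$, $a_j=\|u_j-u_{j-1}\|$. For $i\le j$ we have $P_iu_j=P_ix$, so (2.4) gives

$$\|u_j-u_i\|^q\le C_0(\|u_j\|^q-\|u_i\|^q).$$

Thus $\{u_j\}$ has $q$-variation at most $C_0^{1/q}$, and in particular $\sum a_j^q\le C_0$. By (a),

$$\|P_jx-u_j\|=\|Q_ju_j\|\le2a_j+2^{1-j},\quad j\ge1. \tag{2.5}$$

The right side is bounded in $\ell_q$, so $[x]\le C$.

Next apply (b), with index $j-1$, to $u=u_{j-1}$ and $v=x-u_j$. Since $\kappa\le2$, we get $\|x-u_j\|\le\kappa+2a_j+2^{1-j}$. Together with (2.5), this gives

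$$\|Q_jx\|\le\kappa+4a_j+2^{2-j},\quad j\ge1.$$

The second estimate follows, its term with $j=0$ being zero. ∎

The functional $[\cdot]$ is a norm on $Z_0=\{z\in Z:[z]<\infty\}$, and $\|z\|\le[z]$. Joining partitions before and after $m$ shows that

$$[P_mz]^q+[Q_mz]^q\le[z]^q. \tag{2.6}$$

Also $[Q_mz]\to0$ for $z\in Z_0$, since otherwise infinitely many successive partitions would each contribute a fixed amount to $[z]^q$. If $v_n\rightharpoonup0$ in $E$, then $[P_mv_n]\to0$ for each $m$. Therefore, for $x\in E$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}\,[v_n-Q_m(x+v_n)]=0. \tag{2.7}$$

The following lemma sharpens van Dulst's construction by averaging the tails before taking the supremum.

**Lemma 2.6.** *Let $E$ be separable and superreflexive, let $L$ be a norm on $E$, and let $D>\kappa(L)$. Then there is a norm $M$ with $L\le M\le DL$ and $\kappa(M)=1$.*

*Proof.* Add to $L$ a small multiple of a $q$-uniformly convex norm. By Lemmas 2.3(i) and 2.4, we may then assume that $L=\|\cdot\|$ is $q$-uniformly convex. Apply Lemma 2.5, and set $Q_j=I$ for $j\le0$. For a positive integer $m$, define

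$$p_i(x)=\frac1m\sum_{j=i+1}^{i+m}\|Q_jx\|,\qquad M(x)=\sup_{i\ge-m}p_i(x).$$

By (2.3) and Hölder's inequality,

$$\|x\|\le M(x)\le(\kappa(L)+Cm^{-1/q})\|x\|.$$

Fix $m$ so that the last factor is at most $D$.

Let $x\in E$, $v_n\rightharpoonup0$ and $\epsilon>0$. Choose $i_0\ge0$ with $\|Q_jx\|\le\epsilon$ for $j>i_0$. For $i\ge i_0$ we have $p_i(v_n)\le M(x+v_n)+\epsilon$. For the finitely many $i<i_0$, we have

$$p_i(v_n)=\|v_n\|+o(1)=p_{i_0}(v_n)+o(1),$$

because each $P_j$ has finite rank. Thus $M(v_n)\le M(x+v_n)+\epsilon+o(1)$, and so $\kappa(M)=1$. ∎

We now introduce martingales with jumps, in the setting of Lemma 2.5. Give $\{-1,1\}^T$ the uniform probability. Let $\mathcal F_i$ be generated by the first $i$ signs, and put $\Delta_i=\mathbb E(\cdot|\mathcal F_i)-\mathbb E(\cdot|\mathcal F_{i-1})$. Applying (2.1) to one sign at a time gives

$$c_0\sum_i\mathbb E\|\Delta_ig\|^q\le\mathbb E\|g\|^q \tag{2.8}$$

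for every $E$-valued $g$. This inequality will be used only in $E$, never in $Z_0$.

**Definition 2.7.** A *chain of order $k$* consists of

- integers $0=t_0\le t_1\le\dots\le t_k=T$;
- $E$-valued random variables $y_1,\dots,y_k$;
- nonnegative integer-valued random variables $m_1,\dots,m_{k-1}$,

where $y_l$ and $m_l$ are $\mathcal F_{t_l}$-measurable. Its *starting point* is $\mathbb Ey_1$. Writing $\mathbb E_l=\mathbb E(\cdot|\mathcal F_{t_l})$, we define its *increments* and *errors* by

$$d_i=\Delta_iy_l\quad(t_{l-1}<i\le t_l),\qquad r_l=y_l-Q_{m_l}\mathbb E_ly_{l+1}\quad(1\le l<k).$$

Thus a chain moves as a martingale except at the times $t_l$, when it jumps from $y_l$ to $\mathbb E_ly_{l+1}$. The error is small when the old position is nearly a tail of the new one.

The dyadic argument below is of Rademacher–Menshov type; compare [13].

**Lemma 2.8.** *For a chain of order $n=2^s$ starting at $x$, put*

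$$A=(\mathbb E[y_n]^q)^{1/q},\qquad R=\sum_{l<n}(\mathbb E[r_l]^q)^{1/q},\qquad B=A+2nR.$$

*Then $[x]\le B$ and $c_0\sum_i\mathbb E\|d_i\|^q\le(s+1)^qB^q$.*

*Proof.* Define $Z_0$-valued variables by $w_n=y_n$ and $w_l=Q_{m_l}\mathbb E_lw_{l+1}$. By (2.6) and Jensen's inequality, $\mathbb E[w_l]^q$ is nondecreasing in $l$, and

$$(\mathbb E[y_l-w_l]^q)^{1/q}\le R. \tag{2.9}$$

In particular, $[x]\le A+R\le B$.

For $1\le a<b\le n$, put $\mu=\max\{m_a,\dots,m_{b-1}\}$. Since $Q_{m_l}$ commutes with $\mathbb E_l$, backward induction gives $w_a=\mathbb E_aQ_\mu w_b$. Hence $\mathbb E_aw_b-w_a=\mathbb E_aP_\mu w_b$. By (2.6) and Jensen's inequality,

$$\mathbb E[\mathbb E_aw_b-w_a]^q\le\mathbb E[w_b]^q-\mathbb E[w_a]^q. \tag{2.10}$$

Put $g_{a,b}=\mathbb E_ay_b-y_a$, which takes values in $E$. For any family of intervals $[a,b]$ with disjoint interiors, (2.9) and (2.10) give

$$\Big(\sum_{[a,b]}\mathbb E\|g_{a,b}\|^q\Big)^{1/q}\le A+2nR=B. \tag{2.11}$$

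For $t_{l-1}<i\le t_l$ and $0\le j\le s$, let $l(i,j)=2^j\lceil l/2^j\rceil$. Then $l(i,0)=l$ and $l(i,s)=n$, so

$$d_i=\Delta_iy_n-\sum_{j=0}^{s-1}e_{i,j},\qquad e_{i,j}=\Delta_i(y_{l(i,j+1)}-y_{l(i,j)}).$$

If $l(i,j+1)=l(i,j)$, then $e_{i,j}=0$. Otherwise $a=l(i,j)$ is an odd multiple of $2^j$ and $l(i,j+1)=a+2^j$. In that case $e_{i,j}=\Delta_ig_{a,a+2^j}$, because $i\le t_a$.

For fixed $j$, the intervals $[a,a+2^j]$ are disjoint. Hence (2.8) and (2.11) give

$$c_0\sum_i\mathbb E\|e_{i,j}\|^q\le\sum_a\mathbb E\|g_{a,a+2^j}\|^q\le B^q.$$

Also $c_0\sum_i\mathbb E\|\Delta_iy_n\|^q\le B^q$. Minkowski's inequality for these $s+1$ terms completes the proof. ∎

## 3. The Main Result

**Theorem 3.1.** *Let $(E,\|\cdot\|)$ be a separable, infinite-dimensional, superreflexive real Banach space, and let $D>\kappa(E)$. Then $E$ has a uniformly convex and uniformly smooth norm $|\cdot|$ such that*

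$$\|x\|\le|x|\le D\|x\|,\quad\forall x\in E, \tag{3.1}$$

*and both $|\cdot|$ and its dual satisfy Opial's condition. Either one of the following may be required in addition.*

*(1) If $E$ has an equivalent $p$-uniformly smooth norm, then $\rho_{|\cdot|}(t)\le Ct^p\log^4(2+1/t)$ for all $t>0$.*

*(2) If $E$ has an equivalent $q$-uniformly convex norm, then $|\cdot|$ is $r$-uniformly convex for every $r>q$.*

*If $D<\kappa(E)$, no norm with (3.1) satisfies Opial's condition.*

*Proof.* The last assertion follows from Lemma 2.3(i) and (iv). The construction has five steps. In Steps 1–3, $E$ denotes an arbitrary separable space with a norm satisfying (2.1), and we use the notation of Lemma 2.5.

**Step 1.** For each integer $s\ge1$, we construct a norm $N_s$ with $\frac12[\cdot]\le N_s\le[\cdot]$ on $E$ and

$$\tfrac12(N_s(x+h)^q+N_s(x-h)^q)\ge N_s(x)^q+\gamma_s\|h\|^q,\qquad\gamma_s=\frac{c_0}{2^q(s+1)^q}. \tag{3.2}$$

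Put $n=2^s$ and $\Lambda=(2n^2)^q$. For $1\le k\le n$, let $\psi_k(x)$ be the infimum of

$$\mathbb E[y_k]^q+\Lambda\sum_{l<k}\mathbb E[r_l]^q-\gamma_s\sum_i\mathbb E\|d_i\|^q \tag{3.3}$$

over all chains of order $k$ starting at $x$. The constant chain with all $m_l=0$ gives $\psi_k(x)\le[x]^q$.

A chain of order $k$ extends to one of order $n$, with the same value of (3.3), by repeating $y_k$ and $t_k$ and taking the new $m_l$ to be zero. In the notation of Lemma 2.8, Hölder's inequality gives

$$2^{1-q}B^q\le A^q+\Lambda\sum_l\mathbb E[r_l]^q.$$

The same lemma gives $\gamma_s\sum_i\mathbb E\|d_i\|^q\le2^{-q}B^q$ and $[x]\le B$. Consequently,

$$2^{-q}[x]^q\le\psi_k(x)\le[x]^q. \tag{3.4}$$

Clearly $\psi_k(\lambda x)=|\lambda|^q\psi_k(x)$. Consider two chains of order $k$ starting at $x+h$ and $x-h$. After inserting signs on which nothing depends, we may assume that they have the same times $t_l$. Let a new first sign choose between them. The resulting chain has order $k$, starts at $x$, and has first increment $\pm h$. Therefore

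$$\psi_k(x)\le\tfrac12(\psi_k(x+h)+\psi_k(x-h))-\gamma_s\|h\|^q.$$

Thus $\psi_k$ is midpoint convex and locally bounded, hence convex. It follows that

$$N_s=\Big(\frac1n\sum_{k=1}^n\psi_k\Big)^{1/q}$$

is a norm with the required properties.

**Step 2.** We show that $\kappa(N_s)\le1+2^{q-s}$.

Take a chain of order $k<n$ starting at $z$, and place a constant $v\in E$ in front of it, at time $0$ and with index $m$. This creates the error $v-Q_mz$ and no new increment. Hence

$$\psi_{k+1}(v)\le\psi_k(z)+\Lambda[v-Q_mz]^q.$$

Let $x\in E$ and $v_\nu\rightharpoonup0$. By (2.7), as $\nu\to\infty$,

$$\psi_{k+1}(v_\nu)\le\psi_k(x+v_\nu)+o(1),\quad1\le k<n.$$

By (3.4), (2.6) and (2.7), we also have

$$\psi_1(v_\nu)\le[v_\nu]^q\le[x+v_\nu]^q+o(1)\le2^qN_s(x+v_\nu)^q+o(1).$$

Adding these inequalities gives $N_s(v_\nu)^q\le(1+2^q/n)N_s(x+v_\nu)^q+o(1)$, which proves the claim.

**Step 3.** We construct a norm $N$ with

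$$\kappa(N)=1,\qquad\delta_N(\epsilon)\ge c\,\epsilon^q\log^{-q-2}(4/\epsilon)\quad(0<\epsilon\le2). \tag{3.5}$$

By Step 2 and Lemma 2.6, there are norms $M_s$ with $\kappa(M_s)=1$ and

$$N_s\le M_s\le(1+2^{q+1-s})N_s.$$

They are equivalent to $\|\cdot\|$ uniformly in $s$, and $0\le M_s^q-N_s^q\le C2^{-s}\|\cdot\|^q$. Put

$$N=\Big(\sum_{s\ge1}s^{-2}M_s^q\Big)^{1/q}.$$

Then $\kappa(N)=1$ by Lemma 2.3(ii).

Suppose that $N(x+h)=N(x-h)=1$ and $N(2h)\ge\epsilon$. Use (3.2) for the $s$-th summand and convexity for all the others. This gives, for every $s$,

$$1-N(x)^q\ge s^{-2}\big(c\,s^{-q}\epsilon^q-C2^{-s}\big).$$

Take $s=\lceil K\log(4/\epsilon)\rceil$. If $K$ is large enough, independently of $\epsilon$, the second term in parentheses is at most half the first. Since $1-N(x)\ge(1-N(x)^q)/q$, we obtain (3.5).

**Step 4.** We return to the space $E$ of the theorem and approximate each norm $L$ with $\kappa(L)=1$ by smooth norms with the same property.

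Let $E$ have a $p$-uniformly smooth norm; some such $p$ exists by Lemma 2.1. Then $E^*$ is separable and has a $q$-uniformly convex norm, where $1/p+1/q=1$. Let $N$ be a norm **on $E^*$** satisfying (3.5), and define on $E$

$$L^{(k)}=(L^*+k^{-1}N)^*,\quad k\ge1.$$

By Lemma 2.3, $\kappa(L^{(k)})=1$. Moreover,

$$(1+C/k)^{-1}L\le L^{(k)}\le L. \tag{3.6}$$

Lemmas 2.4 and 2.1(iii) give

$$\rho_{L^{(k)}}(t)\le\sup_{0<\epsilon\le2}\Big(\frac{t\epsilon}2-\frac ck\,\epsilon^q\log^{-q-2}(4/\epsilon)\Big).$$

The terms with $\epsilon\le t^{p-1}$ are at most $t^p$. For the other terms, $\log(4/\epsilon)\le C\log(2+1/t)$. Since $1/(q-1)=p-1$, such a term is positive only if

$$\epsilon\le C(kt)^{p-1}\log^{(q+2)(p-1)}(2+1/t).$$

Now $(q+2)(p-1)=3p-2\le4$ and $p-1\le1$. Hence

$$\rho_{L^{(k)}}(t)\le Ck\,\omega(t),\qquad\omega(t)=t^p\log^4(2+1/t), \tag{3.7}$$

where $C$ is independent of $k$ and $t$.

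**Step 5.** We combine these norms by a version of Asplund averaging; compare [14].

Fix $\kappa(E)<D'<D$. Lemma 2.6 gives a norm $L$ with $\kappa(L)=1$ and $\|\cdot\|\le L\le D'\|\cdot\|$. Lemma 2.1(i) and Step 3, applied to $E$, give a uniformly convex norm $M$ with $\kappa(M)=1$. Define

$$|x|=\lambda L^{(k_0)}(x)+\eta\sum_{k\ge1}2^{-k}M^{(k)}(x),$$

where $1<\lambda<D/D'$. By (3.6), inequality (3.1) holds when $k_0$ is large and $\eta>0$ is small. Lemma 2.3(ii) gives $\kappa(|\cdot|)=1$.

The norms $M^{(k)}$ are equivalent to $|\cdot|$ uniformly in $k$. For $|x|=1$ and $|h|\le t$, (3.7) therefore gives

$$M^{(k)}(x+h)+M^{(k)}(x-h)-2M^{(k)}(x)\le Ck\,\omega(t).$$

The analogous estimate holds for $L^{(k_0)}$. Summing, we obtain $\rho_{|\cdot|}(t)\le C\omega(t)$.

To prove uniform convexity, let $|x_n|=|z_n|=1$ and $|x_n+z_n|\to2$. Each summand satisfies the triangle inequality, so for every $k$,

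$$M^{(k)}(x_n)+M^{(k)}(z_n)-M^{(k)}(x_n+z_n)\to0.$$

By (3.6), the same holds for $M$. Applying (2.2) to $M$, we get $x_n/M(x_n)-z_n/M(z_n)\to0$. Normalizing with respect to $|\cdot|$ gives $x_n-z_n\to0$.

Thus $|\cdot|$ and its dual are uniformly convex, and both have $\kappa=1$. By Lemma 2.3(iv), both satisfy Opial's condition. This proves the theorem with (1).

For (2), apply what has just been proved to $E^*$, using $\kappa(E^*)=\kappa(E)$ and the exponent $p$ conjugate to the given $q$. The resulting norm is $p_1$-uniformly smooth for every $1<p_1<p$. Its dual, multiplied by $D$, has all the required properties. ∎

**Remark 3.2.** If $E$ has an unconditional basis, the logarithm in (1) is unnecessary. Indeed, $E^*$ then has an unconditional basis $\{e_i^*\}$. Starting with a $q$-uniformly convex norm on $E^*$ and independent random signs $\varepsilon_i$, put

$$N\Big(\sum a_ie_i^*\Big)=\Big(\mathbb E\Big\|\sum\varepsilon_ia_ie_i^*\Big\|^q\Big)^{1/q}.$$

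This norm satisfies (2.1). Its tail projections are contractive, so $\kappa(N)=1$, as in [2]. With this $N$, Steps 4 and 5 hold with $\omega(t)=t^p$.

We now specialize to the separable members of the class of spaces considered in [4].

**Theorem 3.3.** *Let $E$ be a separable, infinite-dimensional, uniformly convex and 2-uniformly smooth real Banach space, and let $D>\kappa(E)$. There is a uniformly convex Opial norm $|\cdot|$ satisfying (3.1) and $\rho_{|\cdot|}(t)\le Ct^2\log^4(2+1/t)$. Its normalized duality mapping $J$ satisfies*

$$v_n\rightharpoonup0\quad\Longleftrightarrow\quad Jv_n\rightharpoonup0.$$

*Proof.* Take the norm of Theorem 3.1(1) with $p=2$. The last assertion follows by the argument of [2]. Let $v_n\rightharpoonup0$ and $x\in E$. By uniform smoothness,

$$|v_n+tx|^2-|v_n|^2=2t\langle x,Jv_n\rangle+o(t)\quad(t\to0),$$

uniformly in $n$. For fixed $t>0$, the left side has nonnegative lower limit, because $\kappa(|\cdot|)=1$. Dividing by $t$ and letting $t\to0$ gives $\liminf\langle x,Jv_n\rangle\ge0$. Replacing $x$ by $-x$, we get $Jv_n\rightharpoonup0$. The converse follows in the same way in $E^*$, whose duality mapping is $J^{-1}$. ∎

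**Remark 3.4.** The norm in Theorem 3.3 is $p$-uniformly smooth for every $1<p<2$. We have not shown that it can always be chosen 2-uniformly smooth. Also, a change of norm changes the class of strictly pseudo-contractive mappings, so Theorem 3.3 does not establish the convergence theorems of [4] in the original norm.

In the last example we compute the optimal distortion for the Lebesgue spaces.

**Example 3.5.** Let $E=L_r[0,1]$ with $2<r<\infty$. Let $C_r$ be the norm of the operator $f\mapsto f-\int_0^1f$ on $E$. By a theorem of Franchetti [15],

$$C_r=\max_{0\le t\le1}\big(t^{r-1}+(1-t)^{r-1}\big)^{1/r}\big(t^{r'-1}+(1-t)^{r'-1}\big)^{1/r'},\qquad r'=\frac r{r-1}.$$

We claim that $\kappa(E)=C_r$. For $f\in E$, take $x=\int_0^1f$ and $v_n(t)=f(nt\bmod1)-x$. Then $v_n\rightharpoonup0$, $\|v_n\|=\|f-x\|$ and $\|x+v_n\|=\|f\|$. Hence $\kappa(E)\ge C_r$.

Conversely, let $G_m$ be the averaging operator over the dyadic intervals of length $2^{-m}$. Working on each interval separately gives $\|I-G_m\|\le C_r$. For any $x\in E$ and $v_n\rightharpoonup0$,

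$$\|v_n\|\le C_r\|x+v_n\|+\|x-G_mx\|+\|G_mv_n\|.$$

Letting $n\to\infty$ and then $m\to\infty$ proves the claim.

The Haar system is an unconditional basis of $E$. By Theorem 3.1 and Remark 3.2, for every $D>C_r$ there is a uniformly convex and 2-uniformly smooth Opial norm on $L_r[0,1]$ satisfying (3.1). For $D<C_r$, no Opial norm satisfies (3.1). For instance, $C_3\approx1.096$ and $C_4\approx1.212$.
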